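\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{question}{Question}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\e}{\varepsilon}
\newcommand{\cW}{\mathcal{W}_{Q,\e}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Rzero}{\cR^{(0)}_{W}}
\newcommand{\Rzeron}{\cR^{(0)}_{W,n}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The Zero-Error Capacity of Random Erasure/Identity Interference Channels over Large Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A random erasure/identity channel is a deterministic two-user interference channel over $Q$ symbols in which each input pair is designated, independently with probability $\e$, to erase both outputs. Levi, Vilenchik, Langberg and Effros bounded its zero-error sum rate by an expression that becomes trivial for long blocks. We show that for fixed $\e\in(0,1)$, with probability tending to one as $Q\to\infty$, its zero-error sum capacity is $\log Q+\log\max_{t\in\mathbb N}t(1-\e)^t$, up to an additive error polynomially small in $Q$. Under the same assumptions we determine the zero-error capacity region to the same accuracy.
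\end{abstract}

\section{Introduction}

Once the operations inside a network are fixed, the map from its sources to its terminals is a deterministic interference channel. Prompted by the study of zero error in network coding \cite{LE11}, Levi, Vilenchik, Langberg and Effros \cite{LVLE} asked how much rate such a channel can lose when every pair of messages must be decoded correctly.

They conjectured that half of the sum rate can be lost, and proposed a random family $\cW$ of witnesses. A channel in this family has $Q=2^q$ input symbols per source. It erases both inputs on a fixed random set of input pairs, of density about $\e$, and otherwise delivers them unchanged. Uncoded transmission has sum rate $2q$ and error probability about $\e$. The main theorem of \cite{LVLE} says that if $n\ge2$, $\gamma>0$ and $q\ge\max\{\log n,\frac4\gamma\log\frac3\e\}$, then with probability at least $3/4$ the zero-error sum rate at block length $n$ satisfies
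\begin{equation}\label{eq:old}
\Rzeron\le 2q\left(1-\frac1n\right)(1+\gamma).
\end{equation}
For large $n$ this exceeds $2q$, so it leaves the following question open.

\begin{question}\label{q:main}
What is the zero-error capacity of a channel drawn from $\cW$ when the block length is unrestricted?
\end{question}

\subsection{Our contribution}

We answer Question~\ref{q:main} for fixed $\e\in(0,1)$ and large $Q$. With probability tending to one, the zero-error sum capacity is
\[
\Rzero=q+\log\lfloor1/\e\rfloor+\lfloor1/\e\rfloor\log(1-\e)+O(Q^{-c}),
\]
where $c=c(\e)>0$ (Theorem~\ref{the:sharp}). A code of length one that avoids all erasures attains this value, so block coding gains only $O(Q^{-c})$ bits per channel use. To the same accuracy, the capacity region is an explicit polygon (Theorem~\ref{the:region}).

A much shorter argument gives $\Rzero\le q+\log(1/\e)+6$ with probability at least $1-e^{-Q/2}$, with no relation assumed between $Q$ and $\e$ (Theorem~\ref{the:all}). This already confirms the conjectured factor of two as a limiting ratio. All our upper bounds remain valid if each terminal is told the message of the other source.

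Sections~\ref{sec:model} and~\ref{sec:pre} give the model, earlier work and the properties of $\cW$ that we need. Section~\ref{sec:upper} proves the sum-rate bounds, using a coupling that is built in Section~\ref{sec:coupling}. Section~\ref{sec:region} treats the capacity region, and Section~\ref{sec:conc} lists open problems.

\section{Model}\label{sec:model}

We use the model of \cite{LVLE}. Logarithms and entropies are in base two, $h$ is the binary entropy function, and $Q=2^q$ for a positive integer $q$.

\textbf{Channel}: The channel is a function $W=(W_1,W_2)$ on $[Q]^2$. On input words $x,y\in[Q]^n$, terminal $i$ receives the word $W_i^{(n)}(x,y)$ with entries $W_i(x_j,y_j)$.

\textbf{Encoding and decoding}: Source $i$ encodes one of $L_i$ messages as a word in $[Q]^n$. Terminal $i$ must recover that message from its own output. The two messages are independent and uniform.

\textbf{Capacities}: For $0\le\eta<1$, let $\cR^{(\eta)}_{W,n}$ be the largest value of $\frac1n\log(L_1L_2)$ over schemes in which both terminals succeed with probability at least $1-\eta$. Put $\cR^{(\eta)}_W=\sup_n\cR^{(\eta)}_{W,n}$.

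At zero error the encoders are injective, so a scheme is a pair of codebooks $A,B\subseteq[Q]^n$. The zero-error capacity region $\mathcal C_W$ is the closure of the union of the boxes $[0,\frac1n\log|A|]\times[0,\frac1n\log|B|]$ over all such schemes. It is convex, since schemes can be concatenated.

\textbf{Cancellative pairs}: Nonempty sets $A,B\subseteq[Q]^n$ form a \emph{cancellative pair} of length $n$ if $W_1^{(n)}(\cdot,y)$ is injective on $A$ for each $y\in B$, and $W_2^{(n)}(x,\cdot)$ is injective on $B$ for each $x\in A$. We allow $n=0$, where $|A|=|B|=1$. Zero-error codebooks are cancellative, and our upper bounds use no other property of them.

\section{Preliminaries and previous work}\label{sec:pre}

By \cite[Lemma 1]{LVLE}, every channel satisfies $\Rzero\ge\frac12\cR^{(\eta)}_W+\log(1-\eta)$. So zero error costs at most a factor of two, up to an additive term. Statement~1 of \cite{LVLE} conjectures that some channels satisfy $\Rzero\le\frac12\cR^{(\eta)}_W+\delta$, with $\delta\to0$ as $\eta\to0$. Corollary~\ref{cor:gap} below shows that $\cW$ attains the ratio $1/2$ in the limit, but that for small $\e$ its typical members do not satisfy this additive form at $\eta=2\e$.

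\subsection{Previous work}

We know of no improvement of \eqref{eq:old} for the family $\cW$. Related work has concentrated on the binary AND--OR channel \cite{KO98}, whose zero-error codes are the recovering pairs of extremal set theory. The best upper bound we know on its zero-error sum capacity is about $1.0566$, due to Sha \cite{Sha2}. Nair and Yazdanpanah \cite{NY20} achieve $1.015$ with vanishing error, so these results do not separate the two capacities of that channel. For binary cancellative pairs, Fang and Huang \cite{FH26} proved the sharp bound $|A||B|\le(9/4)^n$, improving on Holzman and K\"orner \cite{HK95} and Janzer \cite{J18}.

Our proofs borrow four ideas.
\begin{itemize}
\item Deleting coordinates from a shortest counterexample is the method of \cite{HK95}.
\item Fang and Huang \cite{FH26} make the two codewords dependent while keeping each uniform. Sha \cite{Sha1,Sha2} also uses such couplings, including ones built coordinate by coordinate with a construction credited there to Demin.
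\item Property (T3) below is a matrix form of the fact that random functions are non-malleable two-source extractors, due to Cheraghchi and Guruswami \cite{CG14}.
\item Paying for correlations by a decrease in conditional entropy is familiar from correlation rounding \cite{RT12}.
\end{itemize}
The codes in our lower bounds are the bipartite independent sets considered in \cite{LVLE}.

\subsection{Erasure/identity channels}

\begin{definition}[\cite{LVLE}]
To draw $W$ from $\cW$, put each pair of $[Q]^2$ into a set $E$ independently with probability $\e$. Set $W(a,b)=(\phi,\phi)$ on $E$, where $\phi\notin[Q]$, and $W(a,b)=(a,b)$ elsewhere.
\end{definition}

We call the symbols of source 1 \emph{rows} and those of source 2 \emph{columns}. For a row $a$ and a set $T$ of rows, let
\[
N(a)=\{b:(a,b)\in E\},\qquad F(T)=[Q]\setminus\bigcup_{a\in T}N(a).
\]
When nonempty, the codebooks $T^n$ and $F(T)^n$ form a zero-error scheme, because they cause no erasures. For $0\le\lambda\le1$ define
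\[
\kappa_\lambda=\max_{t=1,2,\dots}t^\lambda(1-\e)^t,\qquad\kappa=\kappa_1.
\]
Comparing consecutive terms shows that $\kappa$ is attained at $t=\lfloor1/\e\rfloor$, and $\kappa_\lambda$ at some $t\le\lfloor1/\e\rfloor$. Note that $\kappa_\lambda\ge1-\e$.

Except in Theorem~\ref{the:all} and its proof, $\e\in(0,1)$ is fixed and $Q$ is sufficiently large in terms of $\e$. Constants in $O(\cdot)$ depend only on $\e$. In particular, neither these constants nor the threshold for $Q$ depend on $n$.

Let $M=\one_E-\e$ be the centered $Q\times Q$ erasure matrix. For maps $\pi,\rho:[Q]\to[Q]$, define
\[
M_{\pi,\rho}(a,b)=M(a,b)\,M(\pi(a),\rho(b))-\e(1-\e)\,\one[\pi(a)=a,\ \rho(b)=b].
\]

\begin{definition}
The channel $W$ is \emph{typical} if the following hold, and also hold with rows and columns exchanged.
\begin{itemize}
\item[(T1)] If $|T|\le q^2$, then $|F(T)|$ is within $q^2\sqrt Q$ of $(1-\e)^{|T|}Q$.
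\item[(T2)] If $|T|=q^2$, then $|F(T)|<q^2$.
\item[(T3)] The matrix $M$ and all the matrices $M_{\pi,\rho}$ have spectral norm at most $q\sqrt Q$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:typical}
A channel drawn from $\cW$ is typical with probability tending to one as $Q\to\infty$.
\end{lemma}

\begin{proof}
For fixed $T$, the variable $|F(T)|$ is binomial with $Q$ trials. By Hoeffding's inequality it violates (T1) with probability at most $2e^{-2q^4}$, and there are $2^{O(q^3)}$ sets $T$. Property (T2) fails with probability at most $Q^{2q^2}(1-\e)^{q^4}=o(1)$.

For (T3), fix $\pi,\rho$ and unit vectors $f,g\in\mathbb R^Q$. Join each cell $v=(a,b)$ to $\tau(v)=(\pi(a),\rho(b))$, unless $\tau(v)=v$. Every subgraph of this graph has at most as many edges as vertices, and hence a vertex of degree at most two. So the graph has a proper three-coloring.

Fix one color class and condition on the entries of $M$ outside it. For $v$ in the class, $M_{\pi,\rho}(v)$ is now $M(v)$ times a constant of absolute value at most one. The constant is $M(\tau(v))$ if $\tau(v)\ne v$. If $\tau(v)=v$ it is $1-2\e$, since $M(v)^2-\e(1-\e)=(1-2\e)M(v)$. The contribution of the class to $f^{\top}M_{\pi,\rho}\,g$ is therefore $\sum_vc_vM(v)$ with $\sum_vc_v^2\le1$. By Hoeffding's inequality, its absolute value exceeds $q\sqrt Q/6$ with probability at most $2e^{-q^2Q/18}$. Adding the three classes gives
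\[
\Pr\left[|f^{\top}M_{\pi,\rho}\,g|>q\sqrt Q/2\right]\le6e^{-q^2Q/18}.
\]
The same estimate holds for $M$, with no coloring needed.

The unit sphere has a $1/4$-net of size at most $9^Q$, and the spectral norm of a matrix is at most twice the maximum of its bilinear form on the net \cite[Ch.~4]{V18}. A union bound over the $Q^{2Q}81^Q=2^{O(qQ)}$ choices of $\pi,\rho,f,g$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:few}
Let $W$ be typical, let $T$ be a nonempty set of rows, and let $0<\beta\le1/(2q^2)$. Suppose that a distribution $\mu$ on the columns satisfies $\|\mu\|_\infty\le\beta$ and $\mu(N(a))\le\beta$ for all $a\in T$. Then
\[
\mu(F(T))\ge1-q^2\beta\qquad\text{and}\qquad |T|^\lambda|F(T)|\le\kappa_\lambda Q+q^4\sqrt Q\quad(0\le\lambda\le1).
\]
\end{lemma}

\begin{proof}
If $T$ had a subset $T'$ of size $q^2$, then (T2) would give
\[
1\le\mu(F(T'))+\sum_{a\in T'}\mu(N(a))<2q^2\beta\le1.
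\]
So $|T|<q^2$. The first claim follows by a union bound and the second from (T1).
\end{proof}

\section{Upper bounds for every block length}\label{sec:upper}

\begin{theorem}\label{the:all}
For every $Q=2^q$ and $\e\in(0,1]$, with probability at least $1-e^{-Q/2}$, a channel drawn from $\cW$ satisfies
\[
\Rzero\le q+\log(1/\e)+6.
\]
If $1/Q\le\e\le1/2$, then $\cR^{(0)}_{W,1}\ge q+\log(1/\e)-4$ with probability at least $1-e^{-Q/32}$.
\end{theorem}

Under the hypotheses of \eqref{eq:old} we have $\gamma q\ge4\log(3/\e)>\log(1/\e)+6$. So the upper bound of Theorem~\ref{the:all}, which covers all $n$, is smaller than \eqref{eq:old} even at $n=2$. Our main result identifies the additive constant.

\begin{theorem}\label{the:sharp}
For every fixed $\e\in(0,1)$ there is $c>0$ such that, with probability tending to one as $Q\to\infty$, a channel drawn from $\cW$ satisfies
\[
\left|\Rzeron-q-\log\kappa\right|\le Q^{-c}\qquad\text{for all }n\ge1.
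\]
In particular, $|\Rzero-q-\log\kappa|\le Q^{-c}$.
\end{theorem}

\begin{corollary}\label{cor:gap}
Fix $\e\in(0,1/2)$. With probability tending to one as $Q\to\infty$:
\begin{itemize}
\item[(i)] $\Rzero/\cR^{(2\e)}_W=\frac12+O(1/q)$;
\item[(ii)] $\Rzero-\frac12\cR^{(2\e)}_W\ge\log\kappa+\frac12\log(1-2\e)-o(1)$;
\item[(iii)] $\cR^{(\eta)}_W\ge2(1-2\e)q$ for every $\eta\in(0,1)$.
\end{itemize}
Hence for every $\gamma>0$ there is one channel with $0<\Rzero\le(\frac12+\gamma)\cR^{(\eta)}_W$ for all $\eta\in(0,1)$.
\end{corollary}

Since $\kappa\sim1/(e\e)$ as $\e\to0$, the lower bound in (ii) grows like $\log(1/\e)$.

\begin{proof}
By (T1), $|E|\le2\e Q^2$, so uncoded transmission gives $\cR^{(2\e)}_W\ge2q$. Correctly decoded message pairs have distinct input pairs, so $\cR^{(2\e)}_W\le2q-\log(1-2\e)$. Theorem~\ref{the:sharp} now gives (i) and (ii).

For independent uniform symbols $X,Y$ we have $H(X\mid W_1(X,Y))\le2\e q$, and likewise for $Y$. Treating interference as noise achieves all rates below $I(X;W_1(X,Y))$ and $I(Y;W_2(X,Y))$ with vanishing error \cite[Ch.~6]{EGK}. This gives (iii). For the last assertion, take $\e$ small and then $Q$ large.
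\end{proof}

\subsection{Critical pairs}

Let $K>0$ and $0<\lambda\le1$. A cancellative pair of length $n$ is \emph{$(K,\lambda)$-critical} if $|A|^\lambda|B|>K^n$ and $n$ is the least length at which a cancellative pair satisfies this inequality. Necessarily $n\ge1$. To prove $\Rzero\le\log K$, it suffices to rule out $(K,1)$-critical pairs. We write $\nu_j$ and $\mu_j$ for the distributions of the $j$th symbol of a uniform word of $A$ and of $B$.

\begin{lemma}\label{lem:short}
Let $(A,B)$ be $(K,\lambda)$-critical, and let $J\subseteq[n]$, $A'\subseteq A$ and $B'\subseteq B$ be nonempty. If $W(x_j,y_j)$ is constant on $A'\times B'$ for each $j\in J$, then
\[
(|A'|/|A|)^\lambda\,(|B'|/|B|)<K^{-|J|}.
\]
In particular, for all $j,a,b$,
\begin{equation}\label{eq:crit}
\nu_j(a)^\lambda\mu_j(b)<1/K,\qquad\nu_j(a)^\lambda\mu_j(N(a))<1/K.
\end{equation}
\end{lemma}

\begin{proof}
For fixed $y\in B'$, distinct words of $A'$ give distinct outputs at terminal 1. These outputs agree on $J$, so they differ outside $J$. The same holds at terminal 2. Deleting the coordinates in $J$ is therefore injective on $A'$ and on $B'$, and it produces a cancellative pair. Minimality gives $|A'|^\lambda|B'|\le K^{n-|J|}$, which proves the first claim. For \eqref{eq:crit}, restrict to $x_j=a$ and to either $y_j=b$ or $y_j\in N(a)$.
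\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:all}]
Consider a product set in $[Q]^2$ with at least $16Q/\e$ cells. By the Chernoff bound, the probability that $E$ has density below $\e/2$ in it is at most $e^{-2Q}$. So with probability at least $1-4^Qe^{-2Q}\ge1-e^{-Q/2}$, the density is at least $\e/2$ in every such set.

Assume this, let $K=64Q/\e$, and suppose that a $(K,1)$-critical pair exists. Put $k=\lfloor1/\|\nu_1\|_\infty\rfloor$ and $\ell=\lfloor1/\|\mu_1\|_\infty\rfloor$. By \eqref{eq:crit}, $k\ell>K/4=16Q/\e$. A distribution with entries at most $1/k$ is a mixture of uniform distributions on $k$-sets. Decomposing $\nu_1$ and $\mu_1$ in this way gives $(\nu_1\times\mu_1)(E)\ge\e/2$. But \eqref{eq:crit} also gives
\[
(\nu_1\times\mu_1)(E)=\sum_a\nu_1(a)\mu_1(N(a))<Q/K=\e/64,
\]
a contradiction.

For the lower bound, fix a set $T$ of $\lfloor1/\e\rfloor\ge1/(2\e)$ rows. Each column lies in $F(T)$ independently, with probability at least $(1-\e)^{1/\e}\ge1/4$. By Hoeffding's inequality, $|F(T)|\ge Q/8$ with probability at least $1-e^{-Q/32}$. In that case $|T||F(T)|\ge Q/(16\e)$.
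\end{proof}

\subsection{The sharp constant}

The inequalities \eqref{eq:crit} do not suffice for Theorem~\ref{the:sharp}, because uniform distributions satisfy them for $K$ up to about $Q/\e$. We must use all the coordinates together.

For the rest of this section and in Section~\ref{sec:coupling}, let $W$ be typical and let $(A,B)$ be $(K,1)$-critical for some $K\ge\kappa Q$. These assumptions are symmetric in the two sources. Put
\[
\sigma=Q^{-1/10}.
\]
A symbol is \emph{heavy} for a distribution if its probability exceeds $Q^{-9/10}$, and \emph{light} otherwise. There are fewer than $Q^{9/10}$ heavy symbols.

The \emph{leader} of coordinate $j$ is source 1 if $\|\nu_j\|_\infty\ge\|\mu_j\|_\infty$, and source 2 otherwise. Let $\theta_j$ be the total mass of the light symbols in the leader's distribution ($\nu_j$ or $\mu_j$), and let $\theta=\frac1n\sum_j\theta_j$.

A \emph{coupling} is a random pair $(X,Y)$, not necessarily independent, with $X$ uniform on $A$ and $Y$ uniform on $B$. For a coupling, define
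\[
Z=\{j:(X_j,Y_j)\in E\},\qquad z=\frac{\EE|Z|}n,\qquad \xi=h(\theta)+h(z)+\theta+z+q^3\sigma.
\]
We write $X_J$ for the restriction of $X$ to a set $J$ of coordinates.

The proof rests on three propositions. The first says that light symbols add at most about $q\theta$ bits per coordinate. The second says that erasures remove about $2qz$ bits. The third gives a coupling in which $z$ is almost as large as $\theta$.

\begin{proposition}\label{prop:letter}
Every coordinate $j$ satisfies
\begin{align}
H(\nu_j)+H(\mu_j)&\le\log(\kappa Q)+q\theta_j+h(\theta_j)+O(\theta_j+q^3\sigma),\label{eq:letter}\\
(\nu_j\times\mu_j)(E)&\ge\e\theta_j-\sigma.\label{eq:natural}
\end{align}
\end{proposition}

\begin{proposition}\label{prop:loss}
Every coupling satisfies
\begin{align}
\min\{H(Z,X_Z),H(Z,Y_Z)\}&\ge nz\log K-I(X;Y),\label{eq:erased}\\
\log(|A||B|)&\le\sum_j\big(H(\nu_j)+H(\mu_j)\big)-2nz\log K+4nh(z)+4I(X;Y).\label{eq:loss}
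\end{align}
\end{proposition}

\begin{proposition}\label{prop:coupling}
There is a coupling with $I(X;Y)\le n\theta\log(2/\e)$ and $q(\theta-z)\le O(\xi)$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{the:sharp}]
By Lemma~\ref{lem:typical} we may assume that $W$ is typical. If $|T|=\lfloor1/\e\rfloor$, then by (T1) the scheme $(T^n,F(T)^n)$ has sum rate at least $\log(\kappa Q)-O(q^2Q^{-1/2})$. This proves the lower bound.

For the upper bound, take a critical pair as above and the coupling of Proposition~\ref{prop:coupling}. Substitute \eqref{eq:letter} into \eqref{eq:loss}, and use the concavity of $h$ and $\log K\ge q+\log\kappa$. This gives
\[
\log K<\frac1n\log(|A||B|)\le\log(\kappa Q)+q\theta-2qz+O(\xi).
\]
Now $\theta-2z=\frac32(\theta-z)-\frac12(\theta+z)$. So, for some $C=C(\e)>0$,
\[
\log\frac K{\kappa Q}<C\xi-\frac q2(\theta+z)=C\big(h(\theta)-d\theta\big)+C\big(h(z)-dz\big)+Cq^3\sigma,
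\]
where $d=q/(2C)-1$. Since $\max_{0\le p\le1}(h(p)-dp)=\log(1+2^{-d})$, we get
\[
\log\frac K{\kappa Q}<2C\log\left(1+2Q^{-1/(2C)}\right)+Cq^3Q^{-1/10}.
\]
Fix $0<c<\min\{1/(2C),1/10\}$. For large $Q$ the last inequality fails when $\log K=\log(\kappa Q)+Q^{-c}$. So there is no critical pair for this $K$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:letter}]
By symmetry, assume that source 1 is the leader, and write $\nu=\nu_j$ and $\mu=\mu_j$. By \eqref{eq:crit}, $\|\mu\|_\infty<K^{-1/2}$.

Let $T$ be the set of heavy symbols of $\nu$, and let $\nu'$ be $\nu$ with its entries on $T$ set to zero. Then $\|\nu'\|_2\le Q^{-9/20}$ and $\|\mu\|_2\le K^{-1/4}$. By (T3),
\[
(\nu\times\mu)(E)\ge\e\theta_j+\nu'^{\top}M\mu\ge\e\theta_j-O(qQ^{-1/5}),
\]
which proves \eqref{eq:natural}.

If $T$ is empty, then $\theta_j=1$, and \eqref{eq:letter} follows from $H(\nu)+H(\mu)\le2q$. Otherwise \eqref{eq:crit} gives $\mu(N(a))<Q^{9/10}/K\le\sigma/\kappa$ for every $a\in T$. Lemma~\ref{lem:few} applies with $\beta=\sigma/\kappa$, so $\mu$ has mass $O(q^2\sigma)$ outside $F(T)$. Conditioning on membership in $F(T)$ and in $T$ gives
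\[
H(\mu)\le\log|F(T)|+O(q^3\sigma),\qquad H(\nu)\le\log|T|+q\theta_j+h(\theta_j).
\]
Add these bounds and use $|T||F(T)|\le\kappa Q+q^4\sqrt Q$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:loss}]
Let $P$ be the distribution of the coupling and $U$ the uniform distribution on $A\times B$. Then $D(P\|U)=I(X;Y)$. Define the word $V$ by $V_j=X_j$ for $j\in Z$ and $V_j=\phi$ otherwise. It carries the same information as $(Z,X_Z)$.

The event $\{Z=J,\ X_J=a_J\}$ is contained in the product set
\[
\{x\in A:x_J=a_J\}\times\{y\in B:y_j\in N(a_j)\text{ for all }j\in J\}.
\]
By Lemma~\ref{lem:short}, its $U$-probability is at most $K^{-|J|}$. (This is trivial if $J$ or the product set is empty.) Data processing gives
\[
I(X;Y)\ge D(P_V\|U_V)\ge\EE|Z|\log K-H(V).
\]
Together with the symmetric inequality, this is \eqref{eq:erased}.

Let $\hat X=W_1^{(n)}(X,Y)$. Since $\hat X$ and $Y$ determine $X$,
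\[
\log|A|=I(X;Y)+H(X\mid Y)\le I(X;Y)+\sum_jH(\hat X_j).
\]
One of $\hat X_j,V_j$ equals $X_j$ and the other equals $\phi$. Hence, with $z_j=\Pr[j\in Z]$,
\[
H(\hat X_j)+H(V_j)=2h(z_j)+H(X_j\mid\one[j\in Z])\le2h(z_j)+H(\nu_j).
\]
Sum over $j$, using $\sum_jH(V_j)\ge H(V)$, the concavity of $h$, and \eqref{eq:erased}. We obtain
\[
\log|A|\le\sum_jH(\nu_j)-nz\log K+2nh(z)+2I(X;Y).
\]
Adding the corresponding bound for $B$ proves \eqref{eq:loss}.
\end{proof}

\section{Couplings with many erasures}\label{sec:coupling}

It remains to prove Proposition~\ref{prop:coupling}. For independent codewords, \eqref{eq:natural} guarantees an erasure fraction of only about $\e\theta$. We raise it by forcing erasures one coordinate at a time. The difficulty is that forcing one erasure could prevent others, and $n$ may be arbitrarily large compared with $Q$. The next lemma bounds this harm by a small multiple of mutual information, which can be summed over any number of steps.

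\subsection{Forcing one erasure}

Let $E_j$ denote the event $(X_j,Y_j)\in E$.

\begin{lemma}\label{lem:tilt}
Let $X,Y$ be independent random words in $[Q]^n$. Suppose that the distributions $\nu,\mu$ of $X_i,Y_i$ satisfy $\|\nu\|_\infty,\|\mu\|_\infty\le Q^{-4/5}$. Then there is $w:[Q]^2\to[0,2/\e]$ such that $\nu(a)\mu(b)w(a,b)$ is a distribution with marginals $\nu$ and $\mu$, and the following hold. Here $\Pr'$ is the distribution of $(X,Y)$ reweighted by $w(X_i,Y_i)$.
\begin{itemize}
\item[(a)] $\Pr[E_i]\le\e+\sigma$ and $\Pr'[E_i]\ge1-O(\sigma)$.
\item[(b)] For every $j$, $\ \Pr'[E_j]\ge\Pr[E_j]-\sigma\big(I(X_i;X_j)+I(Y_i;Y_j)\big)$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{The weights.} Let $G$ be the set of rows $a$ with $\nu(a)>0$ and $|(M\mu)(a)|\le\sigma$. Define the set $G'$ of columns symmetrically. By (T3),
\[
\sum_a\nu(a)\,(M\mu)(a)^2\le\|\nu\|_\infty\cdot q^2Q\cdot\|\mu\|_2^2\le q^2Q^{-3/5}.
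\]
Markov's inequality gives $\nu(G)\ge1-\sigma$, and likewise $\mu(G')\ge1-\sigma$.

Let $\nu_0,\mu_0$ be $\nu,\mu$ conditioned on $G,G'$. Their entries are at most $2Q^{-4/5}$, and they are within $\sigma$ of $\nu,\mu$ in total variation. On $G\times G'$ put
\[
\tilde M(a,b)=M(a,b)-(M\mu_0)(a)-(M^{\top}\nu_0)(b)+\nu_0^{\top}M\mu_0.
\]
Each of the last three terms has absolute value at most $2\sigma$. Every row of $\tilde M$ has $\mu_0$-mean zero, and every column has $\nu_0$-mean zero. Set
\[
w=1+\frac{\tilde M}{\e+6\sigma}\ \text{ on }G\times G',\qquad w=1\ \text{ elsewhere}.
\]
Then $0\le w\le2/\e$, and the marginals are as required. Write $\omega=\nu(G)\mu(G')/(\e+6\sigma)$.

\emph{Part (a).} By (T3), $|\Pr[E_i]-\e|=|\nu^{\top}M\mu|\le qQ^{-3/10}\le\sigma$. We have $\tilde M\ge1-\e-6\sigma$ on $E\cap(G\times G')$, and $(\nu_0\times\mu_0)(E)\ge\e-2\sigma$. Therefore
\[
{\Pr}'[E_i]-\Pr[E_i]\ge\omega(1-\e-6\sigma)(\e-2\sigma)=1-\e-O(\sigma).
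\]

\emph{Part (b).} For $a\in G$, let $p_a$ be the distribution of $X_j$ given $X_i=a$. Put
\[
\bar p=\sum_a\nu_0(a)p_a,\qquad u_a=p_a-\bar p,\qquad I_1=I(X_i;X_j\mid X_i\in G).
\]
Define the vectors $v_b$ for $b\in G'$, and the number $I_2$, in the same way from $Y$. Pinsker's inequality gives
\begin{equation}\label{eq:pinsker}
\sum_a\nu_0(a)\|u_a\|_1^2\le2I_1,\qquad\sum_b\mu_0(b)\|v_b\|_1^2\le2I_2.
\end{equation}

We have $\Pr'[E_j]-\Pr[E_j]=\omega\Delta$, where, with sums over $G\times G'$,
\begin{align*}
\Delta&=\sum_{a,b}\nu_0(a)\mu_0(b)\tilde M(a,b)\Pr[E_j\mid X_i=a,Y_i=b]\\
&=\sum_{a,b}\nu_0(a)\mu_0(b)\tilde M(a,b)\,u_a^{\top}\one_E\,v_b\\
&=\sum_{a,b}\nu_0(a)\mu_0(b)M(a,b)\,u_a^{\top}Mv_b.
\end{align*}
The second equality uses the independence of $X,Y$ and the zero row and column means of $\tilde M$. In the third, $\tilde M$ may be replaced by $M$ because $\sum_a\nu_0(a)u_a=\sum_b\mu_0(b)v_b=0$. Also, $\one_E$ may be replaced by $M$ because the entries of $u_a$ sum to zero.

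To apply (T3), choose a random map $\pi$ with $\Pr[\pi(a)=a']=|u_a(a')|/\|u_a\|_1$, and set
\[
f(a)=\nu_0(a)\,\|u_a\|_1\operatorname{sgn}u_a(\pi(a)).
\]
If $a\notin G$ or $u_a=0$, take $\pi(a)=a$ and $f(a)=0$. Then $\EE\big[f(a)\one[\pi(a)=a']\big]=\nu_0(a)u_a(a')$ for $a\in G$. Choose $\rho$ and $g$ from the $v_b$ in the same way, independently of $\pi$. Expanding the definition of $M_{\pi,\rho}$ gives
\begin{equation}\label{eq:delta}
\Delta=\EE\big[f^{\top}M_{\pi,\rho}\,g\big]+\e(1-\e)\alpha_1\alpha_2,
\end{equation}
where $\alpha_1=\sum_a\nu_0(a)u_a(a)$ and $\alpha_2=\sum_b\mu_0(b)v_b(b)$.

By \eqref{eq:pinsker}, $\|f\|_2^2\le4Q^{-4/5}I_1$ and $\|g\|_2^2\le4Q^{-4/5}I_2$ for every outcome. By (T3), the first term of \eqref{eq:delta} is at least $-4qQ^{-3/10}\sqrt{I_1I_2}$.

The second term can be large, but only when it is positive. Condition on $X_i\in G$. Then $\alpha_1=r-r_0$, where $r$ is the probability that $X_i=X_j$, and $r_0=\sum_a\nu_0(a)\bar p(a)\le2Q^{-4/5}$ is the probability of the same event under the product of the two marginals. If $\alpha_1<0$, data processing gives
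\[
I_1\ge r\ln\frac r{r_0}+(1-r)\ln\frac{1-r}{1-r_0}=\int_r^{r_0}\frac{p-r}{p(1-p)}\,dp\ge\frac{\alpha_1^2}{2r_0}.
\]
Together with \eqref{eq:pinsker} and $|u_a(a)|\le\frac12\|u_a\|_1$, this shows that
\[
-2Q^{-2/5}\sqrt{I_1}\le\alpha_1\le\sqrt{I_1}.
\]
The same bounds hold for $\alpha_2$ and $I_2$. Hence $\alpha_1\alpha_2\ge-2Q^{-2/5}\sqrt{I_1I_2}$, and so $\Delta\ge-6qQ^{-3/10}\sqrt{I_1I_2}$.

Finally, membership in $G$ is a function of $X_i$, so the chain rule gives $\nu(G)I_1\le I(X_i;X_j)$. Likewise $\mu(G')I_2\le I(Y_i;Y_j)$. Thus
\[
\omega\sqrt{I_1I_2}\le\e^{-1}\big(I(X_i;X_j)+I(Y_i;Y_j)\big).
\]
Since $6qQ^{-3/10}/\e\le\sigma$ for large $Q$, part (b) follows.
\end{proof}

\subsection{Construction of the coupling}

A \emph{rectangle} is a nonempty set $R=A'\times B'\subseteq A\times B$. We write $\Pr_R$ and $H_R$ for probability and entropy when $(X,Y)$ is uniform on $R$. We use two random moves from a rectangle to a subrectangle.

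A \emph{fair split} partitions $R$ into rectangles and moves to the part $R'$ with probability $|R'|/|R|$. A \emph{tilted split at $i$} partitions $R$ by the value $(a,b)$ of $(x_i,y_i)$, and moves to the part $R'$ with probability $w(a,b)|R'|/|R|$. Here $w$ is the weight given by Lemma~\ref{lem:tilt} for the uniform distribution on $R$.

Start from $A\times B$, and for $i=1,\dots,n$ perform the following round.
\begin{enumerate}
\item Split fairly according to whether the leader's $i$th symbol is heavy for its original distribution, $\nu_i$ or $\mu_i$. If it is heavy, end the round.
\item Let $\nu,\mu$ be the distributions of $x_i,y_i$ on the current rectangle. Split fairly according to whether $x_i$ is heavy for $\nu$ and whether $y_i$ is heavy for $\mu$. If either is heavy, end the round.
\item Split by the value of $(x_i,y_i)$. Use a tilted split if the current rectangle satisfies the hypothesis of Lemma~\ref{lem:tilt} at $i$, and a fair split otherwise.
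\end{enumerate}
After round $n$, draw $(X,Y)$ uniformly from the final rectangle. Let $S$ be the set of rounds that reach Step~3, let $s=\EE|S|/n$, and let $\Pi$ be the list of all answers in Steps~1 and~2. Note that $\Pi$ determines $S$.

\begin{proof}[Proof of Proposition~\ref{prop:coupling}]
\emph{Marginals and information.} For fixed $x\in A$, every split preserves the expectation of $\Pr_R[X=x]$. For a tilted split this holds because $w$ preserves the distribution of $x_i$. So $X$ is uniform on $A$, and likewise $Y$ is uniform on $B$.

Round $i$ passes Step~1 exactly when the $i$th symbol of the leader's final word is light for its original distribution. Since that word is uniform, this has probability $\theta_i$. Therefore
\begin{equation}\label{eq:answers}
s\le\theta,\qquad H(\Pi)\le\sum_i\big(h(\theta_i)+2\theta_i\big)\le n\big(h(\theta)+2\theta\big).
\end{equation}
Each pair $(x,y)$ can be reached through only one sequence of rectangles. Its probability is $1/(|A||B|)$ times the product of the weights $w$ along that sequence. Hence
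\[
I(X;Y)\le\EE|S|\log(2/\e)\le n\theta\log(2/\e).
\]

\emph{Almost all of $S$ is erased.} Suppose that in Step~2 the light symbols of $\nu$ and of $\mu$ both have mass at least $\sigma$. Conditioning on them gives distributions with entries at most $Q^{-9/10}/\sigma=Q^{-4/5}$, so the split in Step~3 is tilted. If either mass is below $\sigma$, then Step~3 is reached with conditional probability below $\sigma$.

So each round makes a fair split in Step~3 with probability at most $\sigma$. The expected number of tilted splits is thus at least $n(s-\sigma)$, and Lemma~\ref{lem:tilt}(a) gives
\begin{equation}\label{eq:SZ}
\EE|S\setminus Z|=O(n\sigma).
\end{equation}

\emph{Forced erasures add to the original ones.} Define
\[
\Phi(R)=\sum_{j=1}^n\Big({\Pr}_R[E_j]-\sigma H_R(X_j)-\sigma H_R(Y_j)\Big).
\]
By \eqref{eq:natural}, its initial value is at least $n(\e\theta-\sigma-2q\sigma)$. Its expected final value is at most $nz$.

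In expectation, a fair split preserves each probability in $\Phi$ and does not increase any entropy. A tilted split at $i$ lowers $H_R(X_j)+H_R(Y_j)$ in expectation by exactly $I(X_i;X_j)+I(Y_i;Y_j)$, computed on $R$. By Lemma~\ref{lem:tilt}(b), no term of $\Phi$ decreases in expectation. By Lemma~\ref{lem:tilt}(a), the $i$th term increases in expectation by at least $1-\e-O(\sigma)$. Summing over all splits gives
\begin{equation}\label{eq:add}
z\ge\e\theta+(1-\e)s-O(q\sigma).
\end{equation}

\emph{Few erasures lie outside $S$.} Let $Z_1$ be the set of $j\in Z\setminus S$ for which $x_j$ was declared heavy in round $j$, in Step~1 or Step~2. Define $Z_2$ likewise for $y_j$. Then $Z\setminus S=Z_1\cup Z_2$, and both sets are determined by $(\Pi,Z)$.

Each change to the first side $A'$ of the rectangle is determined by $A'$ together with an entry of $\Pi$ or a symbol $X_i$ with $i\in S$. Whether a split is tilted affects only its probabilities, not its parts. So $(\Pi,X_S)$ determines the whole sequence of first sides. In particular, for each $j\in Z_1$ it determines a list of fewer than $Q^{9/10}$ heavy symbols that contains $X_j$.

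Given $(\Pi,Z)$, the word $X_{S\cup Z}$ therefore has at most $Q^{|S\cup Z|-|Z_1|/10}$ possible values. Using \eqref{eq:answers}, \eqref{eq:SZ} and $H(Z)\le nh(z)$, we get
\[
H(Z,X_Z)\le H(\Pi)+H(Z)+q\,\EE|S\cup Z|-\frac q{10}\EE|Z_1|\le nqz-\frac q{10}\EE|Z_1|+O(n\xi).
\]
On the other hand, \eqref{eq:erased}, the assumption $K\ge\kappa Q$ and our bound on $I(X;Y)$ give $H(Z,X_Z)\ge nqz-O(n\xi)$. Thus $q\,\EE|Z_1|=O(n\xi)$. The same holds for $Z_2$, so
\begin{equation}\label{eq:outside}
q(z-s)\le O(\xi).
\end{equation}

Finally, \eqref{eq:add} can be rewritten as $\e(\theta-z)\le(1-\e)(z-s)+O(q\sigma)$. Multiplying by $q/\e$ and applying \eqref{eq:outside} gives $q(\theta-z)\le O(\xi)$.
\end{proof}

\section{Implications for the capacity region}\label{sec:region}

\begin{theorem}\label{the:region}
For every fixed $\e\in(0,1)$ there is $c>0$ such that the following holds with probability tending to one as $Q\to\infty$, for $W$ drawn from $\cW$. For all $\lambda\in[0,1]$, both
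\[
\max_{(R_1,R_2)\in\mathcal C_W}(\lambda R_1+R_2)\qquad\text{and}\qquad\max_{(R_1,R_2)\in\mathcal C_W}(R_1+\lambda R_2)
\]
are within $Q^{-c}$ of $q+\log\kappa_\lambda$.
\end{theorem}

The region $\mathcal C_W$ is convex and closed under lowering rates, so these maxima determine it. Up to $O(Q^{-c})$ bits, it is the region obtained by time sharing among the points
\[
\big(\log t,\ q+t\log(1-\e)\big),\qquad t=1,\dots,\lfloor1/\e\rfloor,
\]
and their mirror images, and then lowering rates.

\begin{proof}
Let $W$ be typical. By symmetry we treat only $\lambda R_1+R_2$. The lower bound follows from (T1), applied to the schemes $(T,F(T))$ with $|T|\le\lfloor1/\e\rfloor$.

For the upper bound, let $\psi(\lambda)$ be the supremum of $\frac1n\log(|A|^\lambda|B|)$ over cancellative pairs of all positive lengths. It is convex and nondecreasing in $\lambda$. The function $\log\kappa_\lambda$ is a maximum of finitely many affine functions of $\lambda$. So it is affine on $[1-\delta,1]$ for some $\delta=\delta(\e)\in(0,1)$.

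Let $0<\lambda\le1-\delta$ and $K=\kappa_\lambda Q(1+Q^{-\delta/3})$, and suppose that a $(K,\lambda)$-critical pair exists. Put $T=\{a:\nu_1(a)\ge Q^{-1-\delta/2}\}$, so that $\nu_1(T)\ge1-Q^{-\delta/2}$. Each $a\in T$ has $\nu_1(a)^\lambda\ge Q^{-1+\delta/2}$. By \eqref{eq:crit}, Lemma~\ref{lem:few} applies to $T$ and $\mu_1$ with $\beta=Q^{-\delta/2}/(1-\e)$. Using \eqref{eq:crit} once more,
\[
K<\frac1{\|\nu_1\|_\infty^\lambda\|\mu_1\|_\infty}\le\frac{|T|^\lambda|F(T)|}{\nu_1(T)^\lambda\,\mu_1(F(T))}\le\big(\kappa_\lambda Q+q^4\sqrt Q\big)\big(1+O(q^2Q^{-\delta/2})\big).
\]
For large $Q$ this contradicts the choice of $K$, uniformly in $\lambda$. Hence
\[
\psi(\lambda)\le q+\log\kappa_\lambda+O(Q^{-\delta/3})\qquad(0<\lambda\le1-\delta).
\]
Letting $\lambda\downarrow0$ covers $\lambda=0$.

The proof of Theorem~\ref{the:sharp} bounds $\psi(1)$ by $q+\log\kappa$ plus a negative power of $Q$. On $[1-\delta,1]$ the function $\psi(\lambda)-\log\kappa_\lambda$ is convex, so its maximum is at an endpoint. The theorem follows for a sufficiently small $c$.
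\end{proof}

\section{Conclusion and open problems}\label{sec:conc}

For fixed $\e$ and large $Q$, time sharing among erasure-free codes of length one is optimal on a typical erasure/identity channel, up to a polynomially small additive error. The family thus exhibits the factor of two conjectured in \cite{LVLE}, with the additive constant $\log\kappa$.

Three problems remain. First, our exponent $c$ is small and depends on $\e$, and we do not know whether the true error is $Q^{-1/2+o(1)}$. Second, when $\e$ decreases with $Q$, Theorem~\ref{the:all} locates the sum capacity only within ten bits (for $1/Q\le\e\le1/2$). Third, our proofs concern two sources. They do not determine the zero-error capacity of the channel with $k\ge3$ sources and a random erasure set in $[Q]^k$.

\end{document}
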